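# THE EXACT SPEED OF ALTERNATING DIVERGENCE MINIMIZATION BETWEEN POLYTOPES OF MEASURES

Claude

*Autonomous unpublished manuscript*

## Summary

Let $P_n,Q_n$ be obtained by alternating minimization of the informational divergence over two polytopes of finite measures on an arbitrary measurable space. We prove that $P_n$ converges in variation at rate $O(1/n)$, and that $D(P_n\|Q_n)$ exceeds its limit by $(\kappa+o(1))/n^2$, where $\kappa\ge0$ is given by a variational formula. Neither uniqueness nor nondegeneracy of the optimum is assumed. On a finite space, $\kappa=0$ implies geometric convergence, so no speed between the two occurs.

Convergence of $P_n$, without a rate, is proved for any two convex sets of which the first lies in a polytope. An example shows that the $n^{-2}$ law fails for general compact convex sets. We determine $\kappa$ for the EM algorithm for finitely many mixture weights, for the Arimoto–Blahut algorithm with finite input alphabet, and for proportional fitting of matrices with feasible marginals.

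*Key words and phrases:* alternating minimization, informational divergence, rate of convergence, EM algorithm, channel capacity, matrix scaling.

## 1. Introduction

Consider two convex sets $\mathcal P,\mathcal Q$ of finite measures on a measurable space $(X,\mathcal X)$. Starting from $P_0\in\mathcal P$, choose $Q_n$ to minimize the Kullback–Leibler divergence $D(P_n\|\cdot)$ over $\mathcal Q$, and then $P_{n+1}$ to minimize $D(\cdot\|Q_n)$ over $\mathcal P$. These minima are assumed to be finite and attained. Put

$$\mathcal P_0=\{P\in\mathcal P: D(P\|Q_n)<\infty\text{ for some }n\},\qquad D^*=\inf_{\mathcal P_0\times\mathcal Q}D,\qquad \Delta_n=D(P_n\|Q_n)-D^*.$$

Csiszár and Tusnády (1984, Theorem 3) proved that $D(P_n\|Q_n)\to D^*$. For finite $X$ and compact $\mathcal P,\mathcal Q$, their theorem also gives the convergence of $P_n$. When the infimum is attained, their argument yields $\sum\Delta_n<\infty$, hence $\Delta_n=o(1/n)$.

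We determine the actual speed when both sets are *polytopes*, that is, convex hulls of finitely many measures. For finite $X$ this covers all bounded sets defined by finitely many linear equations and weak inequalities.

Let $(P^*,Q^*)\in\mathcal P_0\times\mathcal Q$ attain $D^*$. For $P\in\mathcal P_0$ and $Q\in\mathcal Q$, let $s(P)$ be the mass of the part of $P$ singular to $P^*$, and let

$$g(P,Q)=\limsup_{t\downarrow0}\,t^{-2}\big[D\big((1-t)P^*+tP\,\big\|\,(1-t)Q^*+tQ\big)-D^*\big]\in[0,\infty].$$

With $\sup\emptyset=0$, define

$$\kappa=\sup\Big\{\frac{s(P)^2}{4g(P,Q)}:\ P\in\mathcal P_0,\ Q\in\mathcal Q,\ s(P)>0\Big\}.\tag{1.1}$$

Our main result, Theorem 3, says that for polytopes on any measurable space

$$\|P_n-P^*\|=O(1/n),\qquad n^2\Delta_n\to\kappa<\infty,\qquad n\,s(P_n)\to2\kappa,\tag{1.2}$$

where $P^*=\lim P_n$ and $\|\cdot\|$ is the variation norm. If $X$ is finite and $\kappa=0$, the convergence is geometric.

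The $O(1/n)$ bound on the values goes back to Arimoto (1972) for channel capacity. Léger and Aubin-Frankowski (2023) obtain such bounds for general costs with the five points property. Rates for Bregman methods under local growth, definability or transversality conditions are studied by Azizian et al. (2022), Noll (2025), and Chen and So (2026).

The results closest to (1.2) concern two particular algorithms. For the Arimoto–Blahut algorithm with a channel matrix of full row rank, Nakagawa et al. (2021) proved local geometric convergence when the Kuhn–Tucker conditions are nondegenerate. In the degenerate case they identified the orders $1/n$ and $1/n^2$, under further conditions, by analysing a second order truncation of the recursion; see also Nakagawa, Takei and Hara (2022). For matrices that are scalable only asymptotically, Qu et al. (2025) bounded the marginal error of proportional fitting below by a multiple of $1/n$. Wang (2026a, b) proved the upper bounds $O(n^{-1}\log n)$ and then $O(1/n)$. We know of no earlier form of (1.1)–(1.2) for general polytopes, even on a finite space.

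Section 2 gives a criterion for exact rates that requires no smoothness of the iteration map. Section 3 applies it to alternating minimization. Section 4 treats two iterations in which one of the two sets may have infinite dimension, and Section 5 evaluates the constant in applications.

## 2. General sufficient conditions for an exact rate of convergence

Logarithms are natural. The letter $C$ denotes positive constants, which may depend on the problem and the starting point but not on $n$. Put $d(p,q)=p\log(p/q)-p+q$ and

$$\delta(P,Q)=D(P\|Q)-P(X)+Q(X)=\int d(p,q)\,d\lambda,$$

where $p,q$ are densities with respect to a dominating measure $\lambda$. The functional $\delta$ is nonnegative, lower semicontinuous, jointly convex and positively homogeneous. In particular, adding the same measure to both arguments does not increase it. From $d(p,q)\ge(\sqrt p-\sqrt q)^2$ and the Cauchy–Schwarz inequality,

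$$\|P-Q\|^2\le2\big(P(X)+Q(X)\big)\,\delta(P,Q).\tag{2.1}$$

We use two facts about nonempty polyhedra in finite dimension. The distance from a point to a polyhedron is at most a constant times the total violation of the defining constraints, and the constant does not depend on their right sides (Hoffman 1952). A quadratic function bounded above on a polyhedron attains its supremum there (Frank and Wolfe 1956).

In this section $\mathcal P$ is a polytope of measures. If $U,R,P'\in\mathcal P$ and $0\le\theta\le\frac12$, then the bound $(1-\theta)R+\theta P'\ge(1-\theta)R$ gives

$$\delta\big(U,(1-\theta)R+\theta P'\big)\le\delta(U,R)+C\theta.\tag{2.2}$$

Given $P^*\in\mathcal P$, let $T$ be the polyhedral cone generated by $\mathcal P-P^*$. There is an $\varepsilon>0$ such that $P^*+u\in\mathcal P$ whenever $u\in T$ and $\|u\|\le\varepsilon$. Let $J$ be a $P^*$-null set outside which all members of $\mathcal P$ are absolutely continuous with respect to $P^*$. Thus $P(J)=s(P)$.

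**Lemma 1.** (i) If $P\in\mathcal P$ and $\|P-P^*\|\le\varepsilon/2$, then $\delta(P^*,P)\le C\|P-P^*\|$.

(ii) As $t\downarrow0$, we have $\delta(P^*,P^*+tu)=t\,u(J)+o(t)$, uniformly for $u$ in bounded subsets of $T$. For finite $X$ the remainder is $O(t^2)$.

*Proof.* For (i), write $P=(1-\theta)P^*+\theta P'$ with $\theta=\|P-P^*\|/\varepsilon$ and use (2.2).

The remainder in (ii) is $\int[tz-\log(1+tz)]\,dP^*$, where $z=du/dP^*$ off $J$. Since $z$ is integrable and bounded below, this is $o(t)$ by dominated convergence. It is $O(t^2)$ for finite $X$. The remainder is nonnegative and convex in $u$, and a bounded subset of $T$ lies in a multiple of the polytope $\mathcal P-P^*$. Uniformity follows by considering the vertices. □

The next identity does not involve polytopes.

**Lemma 2.** Let $P^*$, $P$ and $P^*+v/\tau_0$ be measures, and let $0<\tau_0<\tau_1<\tau_2$. If $\delta(P^*,P)$ and $\delta(P^*+v/\tau_1,P)$ are finite, then

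$$\tau_2\,\delta(P^*+v/\tau_2,P)-\tau_1\,\delta(P^*+v/\tau_1,P)=\int_{\tau_1}^{\tau_2}\big[\delta(P^*,P)-\delta(P^*,P^*+v/\tau)\big]\,d\tau.$$

*Proof.* Let $p_\tau$ be the density of $P^*+v/\tau$. Where $p>0$,

$$\frac{\partial}{\partial\tau}\big[\tau\,d(p_\tau,p)\big]=p^*\log\frac{p_\tau}{p}-p_\tau+p=d(p^*,p)-d(p^*,p_\tau).$$

Where $p=0$, all the densities vanish almost everywhere. Integrate over $\tau$ and over $X$. □

Now let $S\subset\mathcal P$ be a nonempty polytope. Fix $\beta>1$ and put $a=1/(\beta-1)$, so that $a\beta=a+1$. The main case is $\beta=2$, $a=1$. Let $P_n\in\mathcal P$ be any sequence and $\Delta_n\ge0$ any nonincreasing sequence. Assume, for all large $n$, that $\delta(\cdot,P_n)$ is finite on $\mathcal P$ and that

$$\delta(U,P_{n+1})+\Delta_{n+1}\le\delta(U,P_n)\qquad(U\in S),\tag{2.3}$$

$$\operatorname{dist}(P_n,S)^\beta\le C\Delta_n.\tag{2.4}$$

Combining such a monotonicity property with an error bound is a familiar method for Euclidean projections; see Bauschke and Borwein (1996).

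**Lemma 3.** Under these assumptions, $P_n$ converges to some $P^*\in S$, and $U\ll P^*$ for every $U\in S$. For large $n$,

$$\|P_n-P^*\|\le C\operatorname{dist}(P_n,S).\tag{2.5}$$

Moreover, $\Delta_n=O(n^{-a-1})$ and $\|P_n-P^*\|=O(n^{-a})$. If $X$ is finite, $\beta=2$ and $P_n(J)\le C\Delta_n$, then both sequences tend to zero geometrically.

*Proof.* By (2.3), $\Delta_n\to0$, so $P_n$ has a cluster point $P^*\in S$. The eventually nonincreasing sequence $\delta(P^*,P_n)$ tends to zero along a subsequence, by Lemma 1(i). Hence $P_n\to P^*$. By lower semicontinuity, for large $n$,

$$\delta(U,P^*)\le\delta(U,P_n)<\infty\qquad(U\in S).\tag{2.6}$$

In particular $U\ll P^*$.

Let $T_S$ be the cone generated by $S-P^*$, and decrease $\varepsilon$ so that it serves for $S$ as well. Put $u=P_n-P^*$ and $d_n=\operatorname{dist}(P_n,S)$. The polyhedron $\{z\in T_S:u-z\in T\}$ contains $0$. A point of $T_S$ nearest to $u$ is within $d_n$ of $u$, so it violates the constraints of this polyhedron by at most $Cd_n$. Hoffman's bound gives a $z$ in the polyhedron with $\|u-z\|\le Cd_n$.

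Set $\eta=\|z\|/\varepsilon$ and $\theta=\|u-z\|/\varepsilon$. Both tend to zero. If $\eta=0$, then (2.5) holds. Otherwise $U=P^*+z/\eta$ lies in $S$, and for some $P'\in\mathcal P$,

$$P_n=(1-\theta)R+\theta P',\qquad R=P^*+\frac{\eta}{1-\theta}(U-P^*).$$

By (2.6), (2.2) and convexity,

$$\delta(U,P^*)\le\delta(U,R)+C\theta\le(1-\eta)\,\delta(U,P^*)+C\theta.$$

Since $\|U-P^*\|=\varepsilon$, inequality (2.1) bounds $\delta(U,P^*)$ away from zero. Thus $\eta\le C\theta$, which proves (2.5).

Next we use a doubling argument, as in Wang (2026a), who attributes it to Ghosal and Nutz. By (2.3)–(2.5) and Lemma 1(i),

$$n\Delta_{2n}\le\delta(P^*,P_n)\le C\Delta_n^{1/\beta}.$$

Thus $x_n=n^{a+1}\Delta_n$ satisfies $x_{2n}\le Cx_n^{1/\beta}$. It is bounded along the powers of two, and hence bounded, by the monotonicity of $\Delta_n$. The estimate of $\|P_n-P^*\|$ follows from (2.4) and (2.5).

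Under the last hypotheses of the lemma, Lemma 1(ii) gives $\delta(P^*,P_n)\le P_n(J)+C\|P_n-P^*\|^2\le C\Delta_n$. Then (2.3) yields $(1+1/C)\,\delta(P^*,P_{n+1})\le\delta(P^*,P_n)$, and the assertion follows from (2.1) and (2.3). □

To find the constant we study the bounded sequence $v_n=n^a(P_n-P^*)\in T$. We compare $P_n$ with a point that moves towards $P^*$ at the same speed. The resulting Lyapunov function is modelled on the classical one for Lotka–Volterra equations; see Hofbauer and Sigmund (1998).

**Theorem 1.** In the setting of Lemma 3, let $G:T\to[0,\infty]$ be lower semicontinuous and positively homogeneous of degree $\beta$, with $G(0)=0$. Assume the following.

(a) If $v_{n_k}\to v$, then $\liminf_k n_k^{a+1}\Delta_{n_k}\ge G(v)$.

(b) The function $a\,v(J)-G(v)$ attains its maximum $\kappa$ on $T$. For each maximizer $v$, the measures $R_n=P^*+n^{-a}v$ satisfy

$$\delta(R_n,P_{n+1})+\Delta_{n+1}\le\delta(R_n,P_n)+\big(G(v)+o(1)\big)n^{-a-1}.\tag{2.7}$$

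Then

$$n^{a+1}\Delta_n\to a\kappa,\qquad n^aP_n(J)\to\beta\kappa,\qquad n^a\delta(P^*,P_n)\to\beta\kappa,$$

and every cluster point of $v_n$ is a maximizer.

Suppose in addition that $X$ is finite, $\beta=2$, the $o(1)$ in (2.7) is $O(n^{-1/2})$, and $n^2\Delta_n\ge v_n(J)-\kappa-Cn^{-1/2}$. Then $v_n(x)$ converges for each $x\in J$.

*Proof.* If $v$ is a maximizer, then $t\mapsto ta\,v(J)-t^\beta G(v)$ is stationary at $t=1$. Therefore

$$G(v)=a\kappa,\qquad v(J)=\beta\kappa.\tag{2.8}$$

Put $e_n=\kappa+n^{a+1}\Delta_n-a\,v_n(J)$. By (a), $\liminf e_n\ge0$, and along any subsequence on which $e_n\to0$, all cluster points of $v_n$ are maximizers.

For a maximizer $v$ let $W_n(v)=n^a\delta(R_n,P_n)$. Lemmas 2 and 1(ii) give

$$W_n(v)-(n-1)^a\delta(R_{n-1},P_n)=\frac an\big(v_n(J)-v(J)+o(1)\big).$$

Adding $(n-1)^a$ times inequality (2.7) for the index $n-1$, we obtain

$$W_n(v)-W_{n-1}(v)\le\frac{-e_n+o(1)}n.\tag{2.9}$$

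Choose $B>\sup\|v_n\|$ so large that the compact set $M$ of maximizers of norm at most $B$ is nonempty. Put $\tau=B/\varepsilon$. For $v\in M$ and $n^a\ge\tau$,

$$W_n(v)=\delta(n^aP^*+v,\ n^aP^*+v_n)\le\tau\,\delta(P^*+v/\tau,\ P^*+v_n/\tau).\tag{2.10}$$

Fix $\eta>0$. By Lemma 1(i), applied at $P^*+v/\tau$, the right side is less than $\eta$ whenever $v_n$ lies in a certain open neighbourhood of $v$. Cover $M$ by finitely many such neighbourhoods, and let $W_n$ be the minimum of $W_n(v)$ over their centres. Then $W_n$ also satisfies (2.9).

There is a $\sigma>0$ such that, for large $n$, $e_n<\sigma$ implies $W_n<\eta$. Otherwise a subsequence with $e_n\to0$ would have a cluster point outside these neighbourhoods. Hence every large $n$ satisfies

$$W_n<\eta\qquad\text{or}\qquad W_n\le W_{n-1}-\frac{\sigma}{2n}.$$

Since $W_n\ge0$ and the harmonic series diverges, the first alternative occurs. Once it occurs, it persists. Thus $W_n<\eta$ for all large $n$.

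The log-sum inequality on $J$ and (2.8) give $W_n\ge d(\beta\kappa,v_n(J))$. As $\eta$ is arbitrary, $v_n(J)\to\beta\kappa$. Lemma 1(ii) gives the same limit for $n^a\delta(P^*,P_n)$. Consequently

$$e_n=n^{a+1}\Delta_n-a\kappa+o(1),$$

so $\liminf n^{a+1}\Delta_n\ge a\kappa$.

For $L>1$, summing (2.9) gives $\sum_{n/L<k\le n}e_k/k\le\eta+o(1)$. In this range, monotonicity gives $e_k\ge L^{-a-1}n^{a+1}\Delta_n-a\kappa+o(1)$. Hence

$$\limsup n^{a+1}\Delta_n\le L^{a+1}\big(a\kappa+\eta/\log L\big).$$

Let $\eta\downarrow0$ and then $L\downarrow1$. This proves the first limit. It also shows that $e_n\to0$, so all cluster points of $v_n$ are maximizers.

Under the additional hypotheses, the right side of (2.9) is at most $Cn^{-3/2}$. Thus $W_n(v)$ converges for each maximizer $v$. If $v$ is a cluster point of $v_n$, the limit is zero by (2.10). Since $W_n(v)\ge\sum_{x\in J}d(v(x),v_n(x))$, the last assertion follows. □

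## 3. Information distance of polytopes of measures

We return to the convex sets and sequences of the Introduction. The three and four points properties of Csiszár and Tusnády (1984, Lemmas 2 and 3) state that, for $P\in\mathcal P$ and $Q\in\mathcal Q$,

$$\delta(P,P_{n+1})+D(P_{n+1}\|Q_n)\le D(P\|Q_n)\le\delta(P,P_n)+D(P\|Q).\tag{3.1}$$

The sequence $D(P_n\|Q_n)$ is nonincreasing, and (3.1) implies

$$\delta(P,P_{n+1})+D(P_{n+1}\|Q_{n+1})\le\delta(P,P_n)+D(P\|Q).\tag{3.2}$$

We first extend their convergence statement. Note that on a finite space every bounded set of measures lies in a polytope.

**Theorem 2.** Let $\mathcal P,\mathcal Q$ be convex sets of measures on an arbitrary measurable space, and let $\mathcal P$ be contained in a polytope of measures. Then $P_n$ converges in variation to a measure $P^*$, with $\delta(P^*,P_n)\to0$ and $D(P^*\|Q_n)\to D^*$.

If $\mathcal P$ is itself a polytope, then $\mathcal P_0$ is a face of $\mathcal P$ containing $P^*$, and $\delta(\cdot,P_n)$ is finite on $\mathcal P_0$ for all large $n$.

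*Proof.* By (3.1), finiteness of $D(P\|Q_n)$ implies finiteness of $\delta(P,P_{n+1})$ and of $D(P\|Q_{n+1})$. Thus $\mathcal P_0$ is an increasing union of convex sets, and so is convex.

Let $\Phi$ be the smallest face of the given polytope that contains $\mathcal P_0$. Then $\mathcal P_0$ contains a relative interior point $P^\circ$ of $\Phi$, and all $P\in\Phi$ satisfy $P\le CP^\circ$. For large $n$, dominated convergence shows that $\delta(\cdot,P_n)$ and $D(\cdot\|Q_n)$ are finite and continuous on $\Phi$. In particular $\mathcal P_0=\mathcal P\cap\Phi$.

Let $P^*\in\Phi$ be a cluster point of the sequence. For $m>n$, (3.2) with $(P,Q)=(P_m,Q_m)$ gives $\delta(P_m,P_{n+1})\le\delta(P_m,P_n)$. Passing to the limit along a subsequence of $m$, we see that $\delta(P^*,P_n)$ is eventually nonincreasing. It tends to zero by Lemma 1(i), so $P_n\to P^*$.

Finally, (3.1) gives $D^*\le D(P_m\|Q_n)\le\delta(P_m,P_n)+D(P_m\|Q_m)$. Let $m\to\infty$ and then $n\to\infty$. □

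Suppose now that both sets are polytopes. By compactness and lower semicontinuity, some $Q^*\in\mathcal Q$ has $D(P^*\|Q^*)=D^*$.

We make two reductions. First, replace $\mathcal P$ by $\mathcal P_0$. Let $p_1,\dots,p_k$ and $q_1,\dots,q_l$ be densities of the vertices of the two polytopes with respect to a finite measure $\lambda$. Second, restrict all measures to the set $\{\sum p_i>0\}$. This changes neither the divergences nor (3.2). Since $\mathcal P=\mathcal P_0$, after removing a null set we also have $\sum q_j>0$ everywhere. We may take $\lambda$ to be a complete probability measure.

The next lemma turns the excess divergence into a sum of two nonnegative terms. Its proof uses the following known theorem; see Shapiro, Dentcheva and Ruszczyński (2009, Theorem 7.47), and also Ioffe (2006).

*Let $\varphi(z,x)$ be jointly measurable, and convex and lower semicontinuous in $z\in\mathbb R^m$. Suppose that $H(z)=\int\varphi(z,x)\,\lambda(dx)$ is proper and that its domain has nonempty interior. Then each subgradient of $H$ at a point $z$ of its domain has the form $\int\xi\,d\lambda+\zeta$. Here $\xi$ is integrable, $\xi(x)\in\partial_z\varphi(z,x)$ almost everywhere, and $\zeta$ is normal to the domain of $H$ at $z$.*

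**Lemma 4.** After these reductions, there are a function $r>0$, integrable for every $Q\in\mathcal Q$, and an affine function $\ell\ge0$ on $\mathcal P\times\mathcal Q$ such that

$$D(P\|Q)-D^*=\delta(P,rQ)+\ell(P,Q).\tag{3.3}$$

*Proof.* Let $\varphi_0(p,q)=p\log(p/q)$ on the closed positive quadrant, with the usual boundary values, and let $\varphi_0=+\infty$ elsewhere. For $z=(z',z'')\in\mathbb R^k\times\mathbb R^l$ put

$$\varphi(z,x)=\varphi_0\Big(\sum z'_ip_i(x),\ \sum z''_jq_j(x)\Big).$$

Its integral $H$ never equals $-\infty$, since $\varphi_0(p,q)\ge p-q$. It is finite on the open positive orthant, since $\mathcal P=\mathcal P_0$.

Let $Z$ be the product of the two probability simplices, and let $z^*\in Z$ represent $(P^*,Q^*)$. The point $z^*$ minimizes $H$ on $Z$, and $Z$ meets the interior of the domain of $H$. Hence some subgradient $\int\xi\,d\lambda+\zeta$ has nonnegative scalar product with $z-z^*$ for all $z\in Z$ (Rockafellar 1970, Theorem 27.4). Since $Z$ lies in the closure of the domain, $\int\xi\,d\lambda$ alone has the same property.

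For each $x$, the range of the linear map inside $\varphi$ meets the open quadrant. The chain rule (ibid., Theorem 23.9) therefore gives

$$\xi=\big((Ap_i)_i,\ (-Bq_j)_j\big),\qquad (A(x),-B(x))\in\partial\varphi_0\big(p^*(x),q^*(x)\big).$$

The functions $A,B$ are measurable because $\sum p_i$ and $\sum q_j$ are positive. By homogeneity, $Ap-Bq\le\varphi_0(p,q)$ for all $p,q$, with equality at $(p^*,q^*)$. Taking $q=1$ and $p=r:=e^{A-1}$ shows that $r\le B$. Thus

$$\ell(P,Q):=\int A\,dP-\int r\,dQ-D^*\ \ge\ \int A\,d(P-P^*)-\int B\,d(Q-Q^*)\ \ge\ 0.$$

Now integrate the identity $\varphi_0(p,q)=d(p,rq)+Ap-rq$. □

**Theorem 3.** Let $\mathcal P,\mathcal Q$ be polytopes of finite measures on an arbitrary measurable space, and let $P_n,Q_n$ be obtained by alternating minimization. Let $P^*=\lim P_n$, let $Q^*\in\mathcal Q$ satisfy $D(P^*\|Q^*)=D^*$, and define $\kappa$ by (1.1). Then $\kappa<\infty$, $\|P_n-P^*\|=O(1/n)$, and

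$$n^2\big[D(P_n\|Q_n)-D^*\big]\to\kappa,\qquad n\,\delta(P^*,P_n)\to2\kappa,\qquad n\,s(P_n)\to2\kappa.$$

If $X$ is finite, then $nP_n(x)$ converges for every $x$ with $P^*(x)=0$. If $X$ is finite and $\kappa=0$, then $\Delta_n$ and $\|P_n-P^*\|$ tend to zero geometrically.

*Proof.* The pairs $(P,N)=(P,rQ)$ form a polytope $\Omega$. Since $r>0$, we may regard $\ell$ as an affine function on $\Omega$. Write

$$\Psi(P,N)=\delta(P,N)+\ell(P,N)$$

for the excess divergence. It vanishes exactly where $P=N$ and $\ell=0$. The first components of these pairs form a polytope $S$. By (2.1), the boundedness of $\Omega$, and Hoffman's bound,

$$\operatorname{dist}(P,S)^2\le C\big(\|P-N\|+\ell(P,N)\big)^2\le C\,\Psi(P,N).\tag{3.4}$$

Thus (2.4) holds with $\beta=2$, and (2.3) follows from (3.2). Lemma 3 gives $\Delta_n=O(n^{-2})$ and the boundedness of $v_n=n(P_n-P^*)$. By (2.1), $w_n=n(rQ_n-P^*)$ is bounded too.

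Consider the cone generated by $\Omega-(P^*,P^*)$. Let $K$ be the set of its elements $(v,w)$ such that the linear part of $\ell$ vanishes at $(v,w)$, and $v-w$ has a square integrable density with respect to $P^*$. These conditions define a linear subspace, so $K$ is a polyhedral cone. Put

$$\Theta(v,w)=\frac12\int\Big(\frac{d(v-w)}{dP^*}\Big)^2dP^*\quad\text{on }K,\qquad \Theta=+\infty\quad\text{off }K.$$

We claim that if $t_j\downarrow0$, $(v^j,w^j)\to(v,w)$, and the pairs below lie in $\Omega$, then

$$\liminf_j\ t_j^{-2}\,\Psi(P^*+t_jv^j,\ P^*+t_jw^j)\ge\Theta(v,w).\tag{3.5}$$

The contribution of $\ell$ tends to infinity unless its linear part vanishes at $(v,w)$. The measures lie in a space of finite dimension, so their densities, denoted by the same letters, may be taken to converge pointwise. The integrand $t_j^{-2}d(p^*+t_jv^j,p^*+t_jw^j)$ tends to $(v-w)^2/(2p^*)$ where $p^*>0$. It tends to infinity where $p^*=0$ and $v\ne w$. Fatou's lemma proves (3.5).

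Conversely, let $(v,w)\in K$. Then $v=w$ on $J$, and $v,w\ge-CP^*$. The inequality $d(p,q)\le(p-q)^2/(2\min(p,q))$ gives

$$\Psi(P^*+tv,\ P^*+tw)\le t^2\,\Theta(v,w)\,(1+O(t)).\tag{3.6}$$

Together, (3.5) and (3.6) show that $g(P,Q)=\Theta(P-P^*,rQ-P^*)$.

Members of $S$ vanish on $J$ by Lemma 3, so $P(J)\le\operatorname{dist}(P,S)$. Hence (3.4) and (3.6) imply $v(J)^2\le C\,\Theta(v,w)$. The quadratic function $v(J)-\Theta(v,w)$ is therefore bounded above on $K$ and attains its maximum. Maximizing first along each ray shows that this maximum is the number $\kappa$ in (1.1).

Let $G(v)=\inf_w\Theta(v,w)$. Since $\|v-w\|^2\le2P^*(X)\Theta(v,w)$ on $K$, the infimum is attained when finite, and $G$ is lower semicontinuous. Condition (a) of Theorem 1 follows from (3.5) and the boundedness of $w_n$. Condition (b) follows from (3.2) and (3.6), with error $O(1/n)$. Theorem 1 gives the three limits.

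Now let $X$ be finite. Then $K$ is generated by $\mathcal F-(P^*,P^*)$, where

$$\mathcal F=\{(P,N)\in\Omega:\ \ell(P,N)=0,\ P=N\text{ on }J\}.$$

For $(P,N)\in\Omega$ put $\sigma=\sum_{x\in J}|P(x)-N(x)|$. Inequality (2.1) on $J$ gives $\sigma^2\le2(2P(J)+\sigma)\Psi$, whence $\sigma\le2\Psi+2\sqrt{P(J)\Psi}$. By Hoffman's bound,

$$\operatorname{dist}\big((P_n,rQ_n),\mathcal F\big)\le C\Big(\Delta_n+\sqrt{P_n(J)\Delta_n}\Big)=O(n^{-3/2}).\tag{3.7}$$

Thus some $(v_n',w_n')\in K$ is within $O(n^{-1/2})$ of $(v_n,w_n)$. Taylor's formula at the points outside $J$ gives

$$n^2\Delta_n\ge\Theta(v_n',w_n')-Cn^{-1/2}\ge v_n(J)-\kappa-Cn^{-1/2}.$$

The last part of Theorem 1 now shows that $nP_n(x)$ converges on $J$.

If $\kappa=0$, then $P(J)=0$ throughout $\mathcal F$, because $\Theta$ is finite on $K$. The left side of (3.7) is then at least $P_n(J)$. This forces $P_n(J)\le C\Delta_n$, and Lemma 3 gives geometric convergence. □

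**Remarks.** For finite $X$, the proof shows that $\kappa>0$ exactly when some pair in $\mathcal F$ has $P(J)>0$. Also, $J$ consists of the points where all members of $S$ vanish. So which of the two speeds occurs depends on the starting point only through $\mathcal P_0$.

The number (1.1) limits the speed for *arbitrary* convex sets as well. If $(P^*,Q^*)\in\mathcal P_0\times\mathcal Q$ attains $D^*$, then

$$\limsup n\,\delta(P^*,P_n)\ge\kappa.$$

To see this, take $(P,Q)$ with $g(P,Q)<\infty$ and $t>0$, and let $W_n=n\,\delta(P^*+t(P-P^*)/n,\ P_n)$. By (3.2), Lemma 2, and Lemma 1(ii) for the segment from $P^*$ to $P$,

$$W_{n+1}-W_n\le\delta(P^*,P_{n+1})-\frac{t\,s(P)-t^2g(P,Q)+o(1)}n.$$

Since $0\le W_n<\infty$ for large $n$, the upper limit in question is at least $t\,s(P)-t^2g(P,Q)$. Now optimize over $t$, $P$ and $Q$.

**Example.** In Theorem 3, polytopes cannot be replaced by compact convex sets. On a three-point space, fix $\beta>1$ and let

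$$\mathcal P=\{(1-t,t,0):0\le t\le1\},\qquad \mathcal Q=\{(1-y-z,y,z):y\ge0,\ z\ge y^\beta,\ y+z\le1\}.$$

Here $D(P\|Q)=d(1-t,1-y-z)+d(t,y)+z$. Its minimum $f(t)$ over $\mathcal Q$ is lower semicontinuous and vanishes only at $t=0$.

The choice $y=t$, $z=t^\beta$ gives $f(t)\le t^\beta+O(t^{2\beta})$. A minimizing $y$ therefore has $d(t,y)=o(t)$, so $y/t\to1$. It follows that $f(t)\sim t^\beta$. For any start with $0<t<1$, Theorem 1 applies, by (3.2), with $S=\{(1,0,0)\}$ and $G(v)=v(J)^\beta$. It gives

$$\Delta_n\sim\big(\beta(\beta-1)\,n\big)^{-\beta/(\beta-1)}.$$

Thus every exponent greater than one occurs for compact convex sets.

## 4. Minimizing over finitely many weights

Let $\mu_1,\dots,\mu_k$ be finite measures on an arbitrary measurable space. For a probability vector $c$ write $\mu_c=\sum c_i\mu_i$. We consider two iterations, each started from a strictly positive $c^0$. Both are alternating minimizations (Csiszár and Tusnády 1984, Sections 4 and 5), but one of the two sets need not be a polytope. We therefore apply Theorem 1 to the weights.

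**(M)** Let $\tilde P$ be a probability measure, and suppose that $F(c)=D(\tilde P\|\mu_c)$ is finite for some $c$. The iteration is

$$c_i^{n+1}=c_i^n\int\frac{d\mu_i}{d\mu_{c^n}}\,d\tilde P.$$

We omit any $\mu_i$ singular to $\tilde P$, since its weight vanishes after one step and at every minimizer.

**(C)** Let the $\mu_i$ be probability measures, and let $F(c)=-\sum c_iD(\mu_i\|\mu_c)$. The iteration is

$$c_i^{n+1}=Z_n^{-1}c_i^n\exp D(\mu_i\|\mu_{c^n}),$$

where $Z_n$ is the normalizing factor.

Let $c^*$ minimize $F$, and let $\rho_i$ be the density of the absolutely continuous part of $\mu_i$ with respect to $\mu_{c^*}$. Define

$$\begin{aligned}
\text{in (M):}\quad&\nu=\tilde P,&&\gamma_i=1-\textstyle\int\rho_i\,d\nu,&&\psi(u)=u-\log(1+u);\\
\text{in (C):}\quad&\nu=\mu_{c^*},&&\gamma_i=-F(c^*)-D(\mu_i\|\nu),&&\psi(u)=(1+u)\log(1+u)-u.
\end{aligned}$$

By strict convexity, $\nu$, $\gamma_i$ and the $\nu$-equivalence class of $\rho_i$ do not depend on the minimizer chosen. The Kuhn–Tucker conditions say that $\gamma_i\ge0$, with equality if $c_i^*>0$. Write $h_v=\sum v_i\rho_i$ for $v\in\mathbb R^k$. Then $h_{c^*}=1$, and in both cases

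$$f(c):=F(c)-F(c^*)=\sum c_i\gamma_i+\int\psi(h_c-1)\,d\nu.\tag{4.1}$$

Let $I$ be the set of indices used by some minimizer, and $J$ its complement. For $i\in I$ the function $\rho_i$ is bounded. Put

$$J_2=\{j\in J:\ \gamma_j=0,\ \rho_j\in L^2(\nu)\}.$$

**Theorem 4.** For either iteration, $c^n$ converges to a minimizer at rate $O(1/n)$. Moreover, $n^2f(c^n)\to\kappa$ and $n\sum_{j\in J}c_j^n\to2\kappa$, where

$$\kappa=\min\Big\{\frac12\int h^2d\nu:\ \int h\rho_i\,d\nu=0\ \ (i\in I),\quad\int h\rho_j\,d\nu\ge1\ \ (j\in J_2)\Big\}.\tag{4.2}$$

Thus $\kappa$ does not depend on the positive starting vector, and $\kappa>0$ if and only if $J_2\ne\emptyset$. If $\gamma_j>0$ for all $j\in J$, the convergence is geometric.

*Proof.* Put $\Delta_n=f(c^n)$. This sequence is nonincreasing, as in every alternating minimization.

We first verify (2.3). In case (C),

$$\delta(c,c^n)-\delta(c,c^{n+1})=-F(c)+D(\mu_c\|\mu_{c^n})-\log Z_n.$$

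Taking $c=c^{n+1}$ and using $D(\mu_c\|\mu_{c^n})\le\delta(c,c^n)$, we get $\log Z_n\le-F(c^{n+1})$. Hence, for all $c$,

$$\delta(c,c^{n+1})+\Delta_{n+1}\le\delta(c,c^n)+f(c).\tag{4.3}$$

In case (M), let $m_i(c)=\int\rho_i/h_c\,d\nu$. For $b$ with $f(b)<\infty$, let $\hat b_i=b_im_i(b)$ be its update, with $\hat b_i=0$ if $b_i=0$. For $b_i>0$, Jensen's inequality for the probability measure $d\pi_i=\rho_i\,d\nu/(h_bm_i(b))$ gives

$$\log\frac{m_i(c^n)}{m_i(b)}\ge\int\log\frac{h_b}{h_{c^n}}\,d\pi_i.$$

Since $\sum\hat b_i\pi_i=\nu$ and $\sum\hat b_i\log m_i(b)=\delta(\hat b,b)\ge0$, it follows that

$$\delta(\hat b,c^n)-\delta(\hat b,c^{n+1})=\sum\hat b_i\log m_i(c^n)\ge\Delta_n-f(b).\tag{4.4}$$

Minimizers satisfy $\hat b=b$. So (2.3) holds in both cases, with $S$ the set of minimizers.

By (4.1), $S$ is the polytope defined by $\sum c_i\gamma_i=0$ and $h_c=1$. Both functions $\psi$ satisfy $\psi(u)\ge\psi(|u|)$. Jensen's inequality therefore gives

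$$f(c)\ge\sum c_i\gamma_i+\psi\big(\|h_c-1\|_{L^1(\nu)}\big).$$

The norm here is at most $2$, so Hoffman's bound yields $\operatorname{dist}(c,S)^2\le Cf(c)$. Lemma 3 applies with $\beta=2$. From now on, $c^*$ is the limit of $c^n$; its support is $I$. If all $\gamma_j$ with $j\in J$ are positive, then $\sum_Jc^n_j\le C\Delta_n$, and the same lemma gives geometric convergence.

Let $K$ be the cone of vectors $v$ with $\sum v_i=0$ that are nonnegative on $J_2$ and zero on $J\setminus J_2$. Put $G(v)=\frac12\int h_v^2\,d\nu$ on $K$, and $G=\infty$ elsewhere.

Suppose that $n(c^n-c^*)\to v$ along a subsequence. Since $n^2\Delta_n$ is bounded, (4.1) and Fatou's lemma give $\sum v_j\gamma_j=0$ and $\frac12\int h_v^2\,d\nu\le\liminf n^2\Delta_n$ along that subsequence. For $j\in J$ we have $0\le v_j\rho_j\le h_v+C$, so $v\in K$. This proves (a).

For $v\in K$, the function $h_v$ is bounded below, and Taylor's formula gives

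$$f(c^*+tv)\le t^2G(v)(1+O(t)).\tag{4.5}$$

As in the proof of Theorem 3, it follows that $v(J)^2\le CG(v)$, and that $v(J)-G(v)$ attains a finite maximum $\kappa$.

Let $v$ be a maximizer. There is a multiplier $\tau$ such that $-\int h_v\rho_i\,d\nu=\tau$ on $I$, and $1-\int h_v\rho_j\,d\nu\le\tau$ on $J_2$. Average the equalities with weights $c_i^*$. Since $\int\rho_i\,d\nu=1$ on $I\cup J_2$, this gives $\tau=-\int h_v\,d\nu=-\sum v_i=0$. Thus $h_v$ is feasible in (4.2), with value $G(v)=\kappa$ by (2.8). Every feasible $h$ satisfies

$$\frac12\int h^2d\nu\ge\int hh_v\,d\nu-G(v)\ge v(J)-G(v)=\kappa.$$

This proves (4.2).

It remains to check (2.7) for $b=c^*+v/n$. In case (C) it follows from (4.3) and (4.5). In case (M), for $i\in I\cup J_2$,

$$m_i(c)-1=-\int\rho_i\,\frac{h_c-1}{h_c}\,d\nu.$$

For $c=b$ this equals $-n^{-1}\big(\int\rho_ih_v\,d\nu+o(1)\big)$, by dominated convergence. The last integral vanishes on $I$, and $b_i=O(1/n)$ on $J_2$. Hence $\hat b-b=o(1/n)$.

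For $c=c^n$ and large $n$ we have $h_c\ge\frac12$. Also $(u/(1+u))^2\le C\psi(u)$ for $u\ge-\frac12$. The Cauchy–Schwarz inequality gives $|m_i(c^n)-1|\le C\sqrt{\Delta_n}=O(1/n)$ on $I\cup J_2$.

Both $b$ and $\hat b$ vanish off $I\cup J_2$. Replacing $\hat b$ by $b$ in (4.4) therefore changes the sum by $o(n^{-2})$. With (4.5), this proves (2.7), and Theorem 1 completes the proof. □

## 5. Applications

**(A) Mixtures and portfolios.** To estimate the weights of finitely many known densities by the EM algorithm, take $\tilde P$ to be the empirical distribution and $d\mu_i/d\tilde P$ the $i$-th density. If the likelihood is not identically zero, Theorem 4 shows that the average log-likelihood falls short of its maximum by $(\kappa+o(1))/n^2$. Identifiability is not required.

If $J_2=\{j\}$, then (4.2) gives

$$\kappa=\frac1{2\sigma^2},\qquad nc_j^n\to\frac1{\sigma^2},$$

where $\sigma$ is the distance in $L^2(\nu)$ from $\rho_j$ to the span of the $\rho_i$, $i\in I$.

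The portfolio algorithm of Cover (1984) is also of type (M), with $\tilde P$ the joint law of the returns and $d\mu_i/d\tilde P$ the $i$-th return. Theorem 4 applies to nonnegative integrable returns with finite optimal expected log return. No higher moments are needed.

**(B) Channel capacity.** Iteration (C) is the algorithm of Arimoto (1972) and Blahut (1972), for a finite input alphabet and any output space. The mutual information after $n$ steps falls short of capacity by $(\kappa+o(1))/n^2$.

For a finite output alphabet there are exactly two cases. Suppose some letter is used by no optimal input but satisfies the Kuhn–Tucker condition with equality. Then $\kappa>0$. If there is no such letter, the convergence is geometric.

For finite outputs, the two sets used by Csiszár and Tusnády (1984, Section 5(B)) are polytopes. By Theorem 3, $nc_j^n$ then converges for each $j\in J$. If the optimal input is unique, the whole vector $n(c^n-c^*)$ converges. Indeed, two cluster points $v,v'$ agree on $J$, and $h_v=h_{v'}$ because (4.2) has a unique solution. Hence $c^*+t(v-v')$ is optimal for small $t$, so $v=v'$. This establishes, for the algorithm itself and every positive start, the existence of the limit studied by Nakagawa et al. (2021).

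**(C) Rate-distortion functions.** Let the source distribution $\tilde P$ be arbitrary and the reproduction alphabet finite. For a finite nonnegative distortion $e(x,i)$ and a multiplier $t\ge0$, take $d\mu_i=\exp(-t\,e(x,i))\,d\tilde P$. Then (M) is Blahut's iteration for the reproduction distribution. Its objective $F$ approaches the optimal Lagrangian value with error $(\kappa+o(1))/n^2$, where $\kappa$ is given by (4.2).

**(D) Iterative proportional fitting.** Let $X$ be the support of a nonnegative matrix without zero rows or columns. Prescribe positive row sums and positive column sums, each with total one. Let $\mathcal P$ consist of the measures on $X$ with these row sums, and $\mathcal Q$ of those with these column sums. Alternately rescaling rows and columns is alternating minimization over these polytopes. Theorem 3 applies whether or not they intersect.

Suppose they do intersect. Then $D^*=0$, and $\Delta_n$ is the divergence of the column sums of $P_n$ from their targets. In (3.3) we may take $r=1$ and $\ell=0$. The set $J$ consists of the entries that vanish throughout $\mathcal P\cap\mathcal Q$.

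The entries outside $J$ form a bipartite graph on the rows and columns. Call its connected components *blocks*, and let $\omega_k$ be the total prescribed row sum of block $k$. Write $k\to l$ if some entry of $J$ has its row in block $k$ and its column in block $l$. Then

$$\lim n^2\Delta_n=\min\Big\{\frac12\sum_k\omega_kh_k^2:\ h_k-h_l\ge1\text{ whenever }k\to l\Big\}.\tag{5.1}$$

To prove this, note that $K$ consists of the pairs $(v,w)$ such that $v$ has zero row sums, $w$ has zero column sums, and $v=w=y\ge0$ on $J$. Let $b_k$ be the mass of $y$ in the rows of block $k$ minus its mass in the columns of that block. The sum of $w-v$ over block $k$ is $b_k$.

For given $y$, this is the only restriction on $w-v$ off $J$. The reason is that signed weights on a connected bipartite graph can realize any row and column sums with equal totals. By the Cauchy–Schwarz inequality, the least value of $\Theta$ for given $y$ is therefore $\frac12\sum b_k^2/\omega_k$. Thus

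$$\kappa=\max_{y\ge0}\Big[y(J)-\frac12\sum_kb_k^2/\omega_k\Big].$$

This maximum is finite and is the Lagrange dual of the quadratic program in (5.1), which proves the formula.

The limit (5.1) depends on the matrix only through its support, and it is positive exactly when $J\ne\emptyset$. Let $L$ be the length of the longest chain of arrows. Taking $h_k$ to be the length of the longest chain starting at $k$, minus $L/2$, gives $\kappa\le L^2/8$. For a triangular $2\times2$ matrix with three positive entries and uniform marginals, $\kappa=1/8$.
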